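# The Optimal Performance of Linear Echo State Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a linear echo state network with noisy nodes can perform when its connectivity matrix is free. For random input weights, the least mean-square error over all stable matrices of all sizes is given, within a factor $\pi^2$, by an explicit convex program. A bank of uncoupled damped oscillators approaches it within that factor. Moreover, every $n$-node reservoir with noise variance $\eta^2$ is matched on all tasks at once by one such bank with a tenth of that variance and $O(1+n\log(1+1/(n\eta^2)))$ nodes. This size is sharp. When the input weights are tuned, the gain from non-normality is of order $\log n$ for contractions and of order $n$ in general. Finally, no algorithm computes the exact optimum for random input weights.

## 1. Introduction

An echo state network (ESN) feeds an input sequence to a fixed recurrent network, the reservoir, and learns only a linear readout (Jaeger, 2001). Its performance is therefore largely decided by the choice of the connectivity matrix $W$. Many designs have been proposed and compared (Ozturk et al., 2007; Rodan and Tiňo, 2011).

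For linear reservoirs with internal noise, Couillet et al. (2016) obtained the asymptotic training and test errors of a given $W$. Their explicit formulas involve $W$ through a memory matrix $D$. They proposed to design the reservoir by minimizing $g^{\mathsf T}D^{-1}g$, where $g$ is the filter to be learned, and did so in a one-parameter family. They also found that non-normal random matrices perform much better than symmetric ones. This leaves two questions. How good is the best reservoir, and does it need to be non-normal?

The classical answer concerns the diagonal of $D$. Ganguli et al. (2008) showed that $\operatorname{tr}D=1$ for normal $W$, and that feedforward chains bring $\operatorname{tr}D$ up to $n$, although its average over input directions is always one. This has motivated non-normal architectures (Orhan and Pitkow, 2020). Recent work optimizes the input direction (Cui et al., 2026; Lee, 2026) and studies the efficiency and robustness of memory circuits (Qian and Pehlevan, 2026). Meanwhile, diagonal recurrences have proved very effective in sequence modelling (Orvieto et al., 2023), and their approximation of a delay is analysed by François et al. (2025). But the diagonal of $D$ does not determine the error. Nor can one simply diagonalize $W$, since this changes the noise by an arbitrarily large condition number.

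This article optimizes over all connectivity matrices and compares entire memory matrices. The main findings are the following.

1. With random input weights, the optimal error on any task is given within a factor $\pi^2$ by a Besov-regularized regression. The formula prescribes the eigenvalue density of a nearly optimal normal reservoir.
2. On all tasks simultaneously, non-normality is worth at most a factor $\pi^2$ in noise variance. With tuned input weights, the sharp orders are $\log n$ if $\|W\|\le1$ and $n$ otherwise. Among contractions, the plain delay line is exactly optimal.
3. The number of normal nodes needed to replace $n$ arbitrary ones is of order $n\log(1+1/(n\eta^2))$ in the worst case.
4. For a reservoir shared by several readouts, the exact optimum is uncomputable.

Several ideas come from other fields. The inequality behind the first two findings is a matrix version of a Bernstein inequality of Pekarskii (1984) for rational functions. Its proof is in the spirit of the theory of trace class Hankel operators (Coifman and Rochberg, 1980; Peller, 2003). Mullis and Roberts (1976) minimized the roundoff noise of digital filters under a different constraint, and Shah et al. (2012) used penalties built from one-pole filters in system identification. The last finding rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. (2020).

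Section 2 presents the model and the main results, which are proved in the Appendix. Section 3 applies them to standard connectivity matrices. Section 4 discusses their limits.

*Notations:* Sequences are indexed from $0$, and $b\in\ell^2$ is identified with $b(z)=\sum_k b_kz^k$ in the Hardy space $H^2$ of the open unit disc $\mathbb D$. The measure $da$ is area on $\mathbb D$, normalized to mass one, and $h(z)=(1-|z|^2)^{-1/2}$. We write $D[b]=b^*Db$, and $\preceq$ for the order of quadratic forms. The operator norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. The letter $K$ denotes absolute constants.

## 2. Main Results

The state $x_t\in\mathbb R^n$ is the stationary solution of
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},$$
where $\eta>0$ and the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent. A target $r_t$ is estimated by $\omega^{\mathsf T}x_t$. Two assumptions hold throughout.

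**Assumption 1 (Stability).** $\rho(W)<1$.

**Assumption 2 (Task).** The process $(u_t,r_t)$ is centered, second-order stationary and independent of the noise. The input covariance $C=\{\mathbb E\,u_{t-i}u_{t-j}\}_{i,j\ge0}$ satisfies $C\preceq I$.

The last condition normalizes an input with bounded spectral density. The target may depend nonlinearly on the past and future of the input. We study
$$E_\eta(W,m)=\min_\omega\mathbb E\,(r_t-\omega^{\mathsf T}x_t)^2 .$$

We call $m$ *isotropic* if it is random, independent of the task and the noise, and satisfies $\mathbb E\,mm^{\mathsf T}=I_n/n$. The readout may depend on $m$. The optimal error is
$$E^\star_\eta=\inf\ \mathbb E_m\,E_\eta(W,m),$$
where the infimum runs over all $n$, all stable $W$ and all isotropic $m$.

Put $S=\sum_{k\ge0}W^k(W^k)^{\mathsf T}$ and $\mathcal L(g)=\mathbb E(r_t-\sum_kg_ku_{t-k})^2$ for real $g\in\ell^2$. Then
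$$\mathbb E\,(r_t-\omega^{\mathsf T}x_t)^2=\mathcal L(g)+\eta^2\omega^{\mathsf T}S\omega,\qquad g_k=\omega^{\mathsf T}W^km. \tag{1}$$
The memory matrix is $D(W,m)=\{m^{\mathsf T}(W^i)^{\mathsf T}S^{-1}W^jm\}_{i,j\ge0}$. Its mean $\bar D(W)$ over isotropic $m$ has trace one, and
$$D(W,m)[b]=\|S^{-1/2}b(W)m\|^2,\qquad \bar D(W)[b]=\tfrac1n\|S^{-1/2}b(W)\|_F^2. \tag{2}$$

**Lemma 1 (Error and memory matrix).** *For each task there are $e_0\ge0$ and $\beta\in\ell^2$ such that $E_\eta(W,m)=\mathcal E(D(W,m)/\eta^2)$, where*
$$\mathcal E(J)=e_0+\beta^{\mathsf T}(I+C^{1/2}JC^{1/2})^{-1}\beta .$$
*For isotropic $m$, we have $\mathbb E_mE_\eta(W,m)\ge\mathcal E(\bar D(W)/\eta^2)$. If $J,J'\succeq0$, $\delta\ge0$ and $J\preceq J'+\delta I$, then $\mathcal E(J')\le(1+\delta)\mathcal E(J)$.*

White inputs give $C=I$ and arbitrary $\beta$. Hence one reservoir is at least as good as another on every task if and only if its memory matrix is larger.

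If $W$ is normal, that is $WW^{\mathsf T}=W^{\mathsf T}W$, and $\|m\|=1$, the spectral theorem gives $D(W,m)=D_\mu$, where
$$D_\mu[b]=\int(1-|z|^2)\,|b(z)|^2\,d\mu(z)$$
and $\mu$ is a conjugation-invariant probability measure on $\mathbb D$.

The normal reservoirs we construct are very simple. An *oscillator bank* with poles $z_1,\dots,z_N\in\mathbb D$ has $2N$ nodes and
$$W=\bigoplus_{j=1}^N\begin{pmatrix}\operatorname{Re}z_j&-\operatorname{Im}z_j\\ \operatorname{Im}z_j&\operatorname{Re}z_j\end{pmatrix},\qquad m_i=\pm(2N)^{-1/2}.$$
It satisfies $\|W\|<1$. Its memory matrix is the entrywise real part of $D_\mu$ for $\mu=\frac1N\sum_j\delta_{z_j}$, whatever the signs. Random signs make $m$ isotropic.

### 2.1 Performance on a Given Task

For real $g\in\ell^2$, let $G(z)=\sum_k(k+1)g_kz^k$ and define
$$\|g\|_{\rm B}=\int_{\mathbb D}\frac{|G(z)|}{\sqrt{1-|z|^2}}\,da(z),\qquad F(s)=\inf_g\big\{\mathcal L(g)+s\|g\|_{\rm B}^2\big\}.$$
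This is a norm of the analytic Besov space $B^{1/2}_{1,1}$. The problem defining $F$ is convex and involves only the task.

**Theorem 1 (Optimal performance).**

*(i) For every $n$, every stable $W$ and every isotropic $m$, we have $\mathbb E_mE_\eta(W,m)\ge F(\eta^2/\pi^2)$.*

*(ii) Let $0<\|g\|_{\rm B}<\infty$. Draw $N$ poles independently from the law $|G|\,h\,da/\|g\|_{\rm B}$. The expected error of the resulting oscillator bank is at most*
$$\mathcal L(g)+(\eta^2+1/N)\,\|g\|_{\rm B}^2 .$$

*In particular,*
$$\pi^{-2}F(\eta^2)\le F(\eta^2/\pi^2)\le E^\star_\eta\le F(\eta^2).$$

Since $1.01\,\pi^2<10$, and since $E_\eta^\star>0$ unless the target vanishes, we obtain the following.

**Corollary 1 (Bounded size suffices).** *For every task, some bank of $\lceil100/\eta^2\rceil$ oscillators has error at most $10\,E^\star_\eta$.*

**Remark 1 (Trained readouts).** Part (i) bounds from below the error of any trained readout on independent test data, whatever the algorithm and the training length. Conversely, if $(u_t,r_t)$ is strictly stationary and ergodic, the least-squares readout of a fixed bank converges to the optimal one by the ergodic theorem.

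### 2.2 Performance on All Tasks

The bank in Theorem 1 depends on the task, whereas a reservoir is usually meant to serve many tasks. The next result gives one normal design that competes with a given $W$ on all of them.

**Theorem 2 (Gain from non-normality).** *Let $W\in\mathbb R^{n\times n}$ be stable. In each case below, there is a conjugation-invariant probability measure $\mu$ on $\mathbb D$ such that:*

*(i) $\bar D(W)\preceq\pi^2D_\mu$;*

*(ii) $D(W,m)\preceq K\log(2n)\,D_\mu$, if $\|W\|\le1$ and $\|m\|=1$;*

*(iii) $D(W,m)\preceq\pi^2n\,D_\mu$, if $\|m\|=1$.*

**Remark 2 (Sharpness).** Consider the delay line with gain $\alpha$, defined by $We_k=\alpha e_{k+1}$ for $k<n$ and $We_n=0$. Then $D(W,e_1)$ is diagonal, with entries $\alpha^{2k}/\sum_{j\le k}\alpha^{2j}$ for $0\le k<n$. Its trace tends to $\sum_{k=1}^n1/k$ as $\alpha\uparrow1$, and to $n$ as $\alpha\to\infty$. Since $\operatorname{tr}D_\mu=1$, the orders in (ii) and (iii) are optimal.

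Also, $\bar D(W)[z^{n-1}]\to1/n$ as $\alpha\to\infty$, while $D_\mu[z^{n-1}]\le\frac1n(1-\frac1n)^{n-1}$ for every $\mu$. So the constant in (i) cannot be smaller than $e$.

The measure $\mu$ describes an infinite bank. We now count the nodes that are needed.

**Theorem 3 (Number of nodes).**

*(i) For every stable $W\in\mathbb R^{n\times n}$ and every $\epsilon>0$, there is an oscillator bank with at most*
$$K\Big(1+n\log\Big(1+\frac1{n\epsilon}\Big)\Big)$$
*nodes whose memory matrix $D'$ satisfies $\bar D(W)\preceq10\,(D'+\epsilon I)$. The same holds for $D(W,m)$ in cases (ii) and (iii) of Theorem 2, with $10$ replaced by $K\log(2n)$ and $10n$ respectively.*

*(ii) For every $\kappa\ge1$ there is $c>0$ with the following property. For all $n\ge3$ and $\eta^2\le c$, there are a stable $W\in\mathbb R^{n\times n}$, an isotropic $m$ and a pure delay task such that every normal reservoir $(W',m')$ with $\|m'\|=1$ and*
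$$E_{\eta/\sqrt\kappa}(W',m')\le\kappa\,\mathbb E_mE_\eta(W,m)$$
*has at least $c\,n\log(1+1/(n\eta^2))$ nodes.*

Taking $\epsilon=\delta\eta^2/10$ and applying Lemma 1 gives the comparison in terms of errors.

**Corollary 2 (Replacing a reservoir by oscillators).** *For every stable $W\in\mathbb R^{n\times n}$ and all $\eta,\delta>0$, there is one oscillator bank $(W',m')$, with at most $K(1+n\log(1+1/(\delta n\eta^2)))$ nodes, such that*
$$E_{\eta/\sqrt{10}}(W',m')\le(1+\delta)\,\mathbb E_mE_\eta(W,m)$$
*for every task and every isotropic $m$.*

**Remark 3 (Equal noise levels).** In practice each input weight often has unit variance, which amounts to dividing $\eta^2$ by the number of nodes. Repeating the bank until it has at least $10n$ nodes then absorbs the factor $10$. In this normalization, any $n$-node reservoir is matched within $1+\delta$ on all tasks, at the same noise level, by a bank with input weights $\pm1$ and at most $Kn\log(2+1/(\delta\eta^2))$ nodes.

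### 2.3 The Exact Optimum

One might hope to replace the bounds of Theorem 1 by an exact design theory. For shared reservoirs there is an obstruction.

Let the input be white with unit variance, and let $g^{(1)},\dots,g^{(p)}$ be finitely supported rational filters. Each target $\sum_kg^{(l)}_ku_{t-k}$ has its own readout from the same reservoir. Define $E^\star_\eta(\Psi)$ as above for the sum of the $p$ errors. It depends only on $\Psi=\sum_lg^{(l)}g^{(l)\mathsf T}$.

**Theorem 4 (Uncomputability).** *Fix a rational $\eta^2>0$. No algorithm, given the filters and a rational $\delta>0$, computes $E^\star_\eta(\Psi)$ within $\delta$. In fact, the true inequalities $E^\star_\eta(\Psi)>t$ with $t$ rational are not recursively enumerable.*

In particular, no effectively generated hierarchy of semidefinite lower bounds converges to the optimum on all instances.

## 3. Applications

We first return to the design criterion of Couillet et al. (2016, Section 3.1). For white input and target $\sum_kg_ku_{t-k}$, the ratio $\mathcal E(D/\eta^2)/\eta^2$ increases, as $\eta\downarrow0$, to the *noise gain*
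$$g^{\mathsf T}D^{-1}g:=\inf\{s:gg^{\mathsf T}\preceq sD\}.$$
By Fatou's lemma, $\|\cdot\|_{\rm B}$ is lower semicontinuous on $\ell^2$. Thus $F(s)/s\to\|g\|_{\rm B}^2$ as $s\downarrow0$, and Theorem 1 yields the following.

**Corollary 3 (Optimal noise gain).** *For this task,*
$$\pi^{-2}\|g\|_{\rm B}^2\le\lim_{\eta\downarrow0}E^\star_\eta/\eta^2\le\|g\|_{\rm B}^2 .$$
*Hence $E^\star_\eta=O(\eta^2)$ if and only if $g\in B^{1/2}_{1,1}$.*

### 3.1 Bi-orthogonally invariant $W$

For bi-orthogonally invariant $W$, and for direct sums of scaled Haar matrices, Couillet et al. (2016) find that $D$ is asymptotically diagonal with unit trace when $m$ is independent of $W$.

Such reservoirs are nearly optimal for pure delays. Indeed, $S^{-1/2}WS^{1/2}$ is a contraction for every stable $W$, so the diagonal of $\bar D(W)$ is nonincreasing. The noise gain for a delay $\tau\ge1$ is therefore at least $\tau+1$. A Haar matrix scaled by $\sigma$ has $D_{kk}=(1-\sigma^2)\sigma^{2k}$ in the limit. With $\sigma^2=\tau/(\tau+1)$, it achieves at most $e(\tau+1)$.

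For other tasks they can be arbitrarily far from optimal. A diagonal $D$ of unit trace has noise gain at least $(\sum_k|g_k|)^2$, by Cauchy–Schwarz. For $g_k=\sqrt{1-\sigma^2}\,\sigma^k$ this equals $(1+\sigma)/(1-\sigma)$, while $W=\sigma I$ achieves $1$.

### 3.2 Symmetric $W$

The normal matrices treated in Section 3.2 of Couillet et al. (2016) are symmetric, so that $\mu$ lives on $(-1,1)$. The Chebyshev polynomial $T_\tau$ then satisfies $D_\mu[T_\tau]\le1$, and its leading coefficient is $2^{\tau-1}$. Hence every symmetric reservoir with $\|m\|=1$ has noise gain at least $4^{\tau-1}$ for a delay $\tau\ge1$. In view of Theorem 2, the poor delay performance reported there is caused by the real spectrum and not by normality.

### 3.3 Contractive $W$ with tuned input weights

The standing assumption of Couillet et al. (2016) is $\|W\|<1$. If $m$ may also be chosen, one architecture is then optimal with no loss of constant.

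**Proposition 1 (Optimality of the delay line).** *Let $W$ be stable with $\|W\|\le1$, let $\|m\|=1$ and let $\epsilon>0$. There are a delay line $W'$ with gain less than one and a unit vector $m'$ such that $D(W,m)\preceq D(W',m')+\epsilon I$.*

Ganguli et al. (2008) proved an extremal property of delay lines for the diagonal of $D$. Proposition 1 concerns the whole matrix, and therefore every task.

## 4. Concluding Remarks

With random input weights, the design of a noisy linear reservoir reduces, up to $10$ dB, to the choice of an eigenvalue density. Theorem 1 gives that density. Coupling between the modes can save a logarithmic factor in size. It gives an unbounded gain in noise only when the input weights are aligned with it.

Several points remain open. The best constant in Theorem 2(i) lies in $[e,\pi^2]$, and we do not know its value. The constant $K$ in Theorem 3 is very large, because we kept the noise factor close to $\pi^2$. Theorem 4 uses several targets and all stable $W$, so it does not cover a single target or the class $\|W\|<1$. Finally, all the proofs use linearity and give no lower bound for nonlinear reservoirs.

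## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

The linear form $g\mapsto\mathbb E[r_t\sum_kg_ku_{t-k}]$ is bounded by $(\mathbb Er_t^2)^{1/2}\|C^{1/2}g\|$. It therefore equals $\beta^{\mathsf T}C^{1/2}g$ for some $\beta$ with $e_0:=\mathbb Er_t^2-\|\beta\|^2\ge0$. Thus
$$\mathcal L(g)=e_0+\|\beta-C^{1/2}g\|^2 .$$
Let $M$ have columns $W^km$, and put $y=\eta S^{1/2}\omega$ and $Z=\eta^{-1}C^{1/2}M^{\mathsf T}S^{-1/2}$. Then (1) equals $e_0+\|\beta-Zy\|^2+\|y\|^2$. Its minimum is $e_0+\beta^{\mathsf T}(I+ZZ^{\mathsf T})^{-1}\beta$, as claimed.

The second claim is Jensen's inequality, since inversion is operator convex. The third follows by inverting
$$I+C^{1/2}JC^{1/2}\preceq(1+\delta)(I+C^{1/2}J'C^{1/2}).\qquad\square$$

### A.2 Splitting the noise covariance

The main idea is to obtain $S$ from the identity by applying the same averaging operation twice.

Let $w_k=4^{-k}\binom{2k}k$. Since $\sum_kw_kx^k=(1-x)^{-1/2}$, we have $\sum_{j+k=l}w_jw_k=1$ for every $l$. By the beta integral, the probability measure
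$$d\nu(z)=\frac{h(z)}{\pi|z|}\,da(z)$$
satisfies $\int z^j\bar z^k\,d\nu=\delta_{jk}w_k$. With $R_z=(I-zW)^{-1}$, define
$$H=\int R_zR_z^*\,d\nu=\sum_kw_kW^k(W^k)^{\mathsf T}\succeq I .$$
Expanding the resolvents gives
$$\int R_zHR_z^*\,d\nu=S,\qquad\int\|H^{-1/2}R_z\|_F^2\,d\nu=\operatorname{tr}H^{-1}H=n. \tag{3}$$

### A.3 Lower bound

Let $\omega=\omega(m)$ be the optimal readout and let $g$ be its filter in (1). Then $G(z)=\omega^{\mathsf T}R_z^2m$. Since $h\,da\le\pi\,d\nu$, Cauchy–Schwarz and (3) give
$$\|g\|_{\rm B}\le\pi\int\|\omega^{\mathsf T}R_zH^{1/2}\|\,\|H^{-1/2}R_zm\|\,d\nu\le\pi(\omega^{\mathsf T}S\omega)^{1/2}\Big(\int\|H^{-1/2}R_zm\|^2d\nu\Big)^{1/2}.$$
By isotropy and (3), the last integral has mean one.

The mean filter $\bar g=\mathbb E_mg$ exists in $\ell^2$, because $\|g\|^2\le\|m\|^2\omega^{\mathsf T}S\omega$ and $\eta^2\omega^{\mathsf T}S\omega\le\mathbb Er_t^2$. Convexity and Cauchy–Schwarz yield
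$$\|\bar g\|_{\rm B}^2\le\pi^2\,\mathbb E_m\,\omega^{\mathsf T}S\omega,\qquad\mathcal L(\bar g)\le\mathbb E_m\mathcal L(g).$$
Together with (1), this proves (i).

### A.4 Upper bound

We use Maurey's sampling argument. Let $z$ have the law in (ii), and put $\phi(z)=G(\bar z)/|G(z)|$, which has modulus one. Integration in polar coordinates gives
$$g_k=\int G(\bar z)z^k\,da=\|g\|_{\rm B}\,\mathbb E\big[\phi(z)z^k/h(z)\big].$$
View the state and the input weights of the $j$th oscillator as complex numbers $y_j$ and $m_j$, so that $|m_j|^2=1/N$. Use the readout
$$\frac{\|g\|_{\rm B}}N\operatorname{Re}\sum_{j=1}^N\frac{\phi(z_j)}{h(z_j)}\frac{y_j}{m_j}.$$
The $j$th block of $S$ is $h(z_j)^2I_2$, so the noise term in (1) equals $\eta^2\|g\|_{\rm B}^2$. The filter $\hat g$ of this readout is the average of $N$ independent vectors with mean $g$ and norm at most $\|g\|_{\rm B}$. Hence
$$\mathbb E\,\mathcal L(\hat g)=\mathcal L(g)+\mathbb E\|C^{1/2}(\hat g-g)\|^2\le\mathcal L(g)+\|g\|_{\rm B}^2/N .$$
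This proves (ii). Letting $N\to\infty$, and using the zero readout for $g=0$, gives $E_\eta^\star\le F(\eta^2)$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Parts (i) and (iii)

Since $R_z^2=\sum_k(k+1)z^kW^k$, every $b\in H^2$ satisfies $b(W)=\int b(\bar z)R_z^2\,da$. For any matrix $X$ with $\|X\|_F=1$, it follows that
$$|\operatorname{tr}X^*S^{-1/2}b(W)|\le\pi\int\|X^*S^{-1/2}R_zH^{1/2}\|_F\;\frac{|b(\bar z)|}{h(z)}\,\|H^{-1/2}R_z\|_F\,d\nu .$$
By (3), the first factor has norm one in $L^2(\nu)$. Apply Cauchy–Schwarz and maximize over $X$. By (2), we obtain $\bar D(W)[b]\le\pi^2D_\mu[b]$ with
$$d\mu(z)=\tfrac1n\|H^{-1/2}R_z\|_F^2\,d\nu(z).$$
This measure has mass one by (3), and it is conjugation-invariant because $W$ is real. This proves (i). Part (iii) follows because $D(W,m)\preceq n\bar D(W)$ for unit $m$.

### B.2 Localization near the spectrum

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $W$, and let
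$$\theta(z)=\prod_{j=1}^n\frac{z-\lambda_j}{1-\bar\lambda_jz}.$$
By Cayley–Hamilton, $\theta(W)=0$.

Fix $\gamma=10^{-4}$. Since $\int_0^1ds/(1-s)=\infty$, there are an absolute constant $q\in(0,1)$ and a smooth function $\chi_0:[0,1]\to[0,1]$ that equals $1$ near $0$, vanishes on $[q^2,1]$, and satisfies $|\chi_0'(s)|\le\gamma/(1-s)$. Put
$$\Omega=\{z\in\mathbb D:|\theta(z)|\le q\},\qquad k(z,w)=\frac1{|z-w|\,|1-z\bar w|}.$$
The set $\Omega$ is compact. The next lemma uses the $\bar\partial$ correction familiar from proofs of the corona theorem (Garnett, 1981).

**Lemma 2 (Localization).** *For every vector-valued analytic $f$ on $\mathbb D$, there is a bounded analytic $\tilde f$ such that $(\tilde f-f)/\theta$ is analytic and*
$$\|\tilde f(z)\|\le\mathbf 1_\Omega(z)\|f(z)\|+\gamma\int_\Omega k(z,w)\|f(w)\|\,da(w). \tag{4}$$
*Moreover,*
$$\int k(z,w)h(w)\,da(w)\le10\,h(z). \tag{5}$$

*Proof.* Let $\chi=\chi_0(|\theta|^2)$ and $\psi=\chi_0'(|\theta|^2)\overline{\theta'}$, so that $\bar\partial\chi=\theta\psi$. The Schwarz–Pick lemma gives $(1-|w|^2)|\psi(w)|\le\gamma$. Define
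$$v(z)=\int\frac{1-|w|^2}{(z-w)(1-z\bar w)}\,\psi(w)f(w)\,da(w).$$
The kernel equals $\frac1{z-w}+\frac{\bar w}{1-z\bar w}$, so $\bar\partial v=\psi f$. Hence $\tilde f=\chi f-\theta v$ is analytic and bounded, and it satisfies (4). Near the zeros of $\theta$ we have $\chi=1$ and $\psi=0$. There $v$ is analytic and $\tilde f-f=-\theta v$.

For (5), substitute $w=(z-\xi)/(1-\bar z\xi)$. The integral becomes
$$\pi h(z)\int\frac{d\nu(\xi)}{|1-\bar z\xi|}=\pi h(z)\sum_jw_j^3|z|^{2j},$$
where we used $|1-\bar z\xi|^{-1}=|\sum_jw_j\bar z^j\xi^j|^2$. Finally, $w_j\le(j+1)^{-1/2}$ and $\pi\sum_{j\ge1}j^{-3/2}<10$. $\square$

**Lemma 3 (Size of $\Omega$).** *Every vector-valued $f\in H^2$ satisfies*
$$\int_\Omega\|f\|^2h^2\,da\le K\log(2n)\,\|f\|_{H^2}^2 .$$

*Proof.* Let $d\lambda=h^4da$ be the Möbius-invariant area. The planar vector field $z/(1-|z|^2)$ has divergence $2h^4$. The function $\varphi=1-|\theta|$ is Lipschitz and vanishes on the unit circle. Integration by parts gives
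$$\int\varphi^2d\lambda\le\int\varphi\,|\nabla\varphi|\,h^2da .$$
By Cauchy–Schwarz, $\int\varphi^2d\lambda\le\int|\theta'|^2da=n$, since $\theta$ covers $\mathbb D$ exactly $n$ times. Therefore $\lambda(\Omega)\le n/(1-q)^2$.

Carleson's embedding theorem (Garnett, 1981) states that every positive measure $\sigma$ on $\mathbb D$ satisfies
$$\int|f|^2d\sigma\le K\|f\|_{H^2}^2\,\sup_{w\in\mathbb D}\int\frac{1-|w|^2}{|1-\bar wz|^2}\,d\sigma(z).$$
Take $d\sigma=\mathbf 1_\Omega h^2da$. The last integral is then $\int_{\Omega'}(1-|z|^2)\,d\lambda$, where $\Omega'$ is a Möbius image of $\Omega$. Among sets of given $\lambda$-measure, it is largest for a centered disc, where it equals $\log(1+\lambda(\Omega))$. Summing over the coordinates of $f$ finishes the proof. $\square$

### B.3 Part (ii)

Let $V=(I-WW^{\mathsf T})^{1/2}$. Telescoping gives
$$\sum_kW^kV^2(W^k)^{\mathsf T}=I,\qquad\sum_k(k+1)W^kV^2(W^k)^{\mathsf T}=S. \tag{6}$$
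For $f=\sum_kf_kz^k$ analytic on $\mathbb D$ with values in $\mathbb C^n$, put $\Lambda f=\sum_kW^kVf_k$. Then $\Lambda(bf)=b(W)\Lambda f$ for scalar analytic $b$. In particular, $\Lambda\tilde f=\Lambda f$. The second identity in (6) and Cauchy–Schwarz give
$$\|S^{-1/2}\Lambda f\|^2\le\sum_k\frac{\|f_k\|^2}{k+1}=\int\|f\|^2da. \tag{7}$$

Let $\mathbf m(z)=V(I-zW^{\mathsf T})^{-1}m$. The first identity in (6) shows that $\Lambda\mathbf m=m$ and $\|\mathbf m\|_{H^2}=1$.

By (5) and the Schur test, the symmetric kernel $k$ has norm at most $10$ on $L^2(da)$. Apply Lemma 2 to $f=b\,\mathbf m$, and then (7) to $\tilde f$. This gives
$$D(W,m)[b]=\|S^{-1/2}\Lambda\tilde f\|^2\le(1+10\gamma)^2\int_\Omega|b|^2\|\mathbf m\|^2da .$$
The last integral is $D_\sigma[b]$ for the conjugation-invariant measure $d\sigma=\mathbf 1_\Omega\|\mathbf m\|^2h^2da$. By Lemma 3, its mass is at most $K\log(2n)$. Normalizing $\sigma$ proves (ii). $\square$

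### B.4 Proof of Proposition 1

Let $f$ be the scalar outer function with $f(0)>0$ and $|f|=\|\mathbf m\|$ on the unit circle. It is bounded, has real coefficients and has $H^2$ norm one. Since $\log\|\mathbf m\|$ is subharmonic, $\|\mathbf m\|\le|f|$ on $\mathbb D$. Applying (7) to $b\,\mathbf m$ gives
$$D(W,m)[b]\le\int|bf|^2da=\sum_k\frac{|(bf)_k|^2}{k+1}.$$
The first $N$ terms of this sum form the memory matrix of the $N$-node delay line with gain one and input weights $(f_0,\dots,f_{N-1})$. The remaining terms total at most $\|f\|_\infty^2\|b\|^2/N$. Take $N$ large and normalize the input weights, which only increases the memory matrix. By continuity, the gain may then be taken slightly below one. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Upper bound

Let $D$ be $\bar D(W)$ or $D(W,m)$, and suppose $D\preceq\kappa D_\mu$ as in Theorem 2. We construct a bank with $D\preceq1.01\,\kappa\,(D'+\epsilon I)$.

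*Step 1: moving the measure to $\Omega$.* Define
$$\Pi(z,dw)=\mathbf 1_\Omega(z)\,\delta_z(dw)+\gamma\,\mathbf 1_\Omega(w)\,k(z,w)\frac{h(w)}{h(z)}\,da(w).$$
By (5), its mass is at most $1+10\gamma$. By (4),
$$|\tilde b(z)|/h(z)\le\int\big(|b(w)|/h(w)\big)\,\Pi(z,dw).$$
Let $\mu'$ be the probability measure on $\Omega$ proportional to $\int\Pi(z,\cdot)\,d\mu(z)$, and put $\Gamma=D_{\mu'}$. Since $\tilde b(W)=b(W)$, Cauchy–Schwarz gives
$$D[b]=D[\tilde b]\le\kappa D_\mu[\tilde b]\le\kappa(1+10\gamma)^2\,\Gamma[b]. \tag{8}$$

*Step 2: effective dimension.* For each integer $l\ge0$, the subspace $\theta^lH^2$ has codimension $ln$ and orthonormal basis $(\theta^lz^j)_{j\ge0}$. We have
$$\sum_j\Gamma[\theta^lz^j]=\int|\theta|^{2l}d\mu'\le q^{2l}.$$
The operator $\Gamma(\Gamma+\epsilon I)^{-1}$ is bounded above by both $I$ and $\Gamma/\epsilon$. Its trace is therefore at most $ln+q^{2l}/\epsilon$. Take the least $l\ge0$ with $q^{2l}\le n\epsilon$. We obtain an integer $d\ge1$ such that
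$$\operatorname{tr}\Gamma(\Gamma+\epsilon I)^{-1}\le d\le K\big(1+n\log(1+1/(n\epsilon))\big).$$

*Step 3: choosing the poles.* We use the lower barrier of Batson et al. (2012); see also Chkifa and Dolbeault (2024). Write $\Gamma=\int v_zv_z^*\,d\mu'$ with $v_z=(\bar z^j/h(z))_{j\ge0}$. Put $\Phi(Q)=\operatorname{tr}\Gamma Q^{-1}$ and $s=\gamma/d$.

Suppose $Q$ is positive and boundedly invertible, with $\Phi(Q)\le d$. Then $\Gamma\preceq dQ$, so
$$Q':=Q-(1-\gamma)s\Gamma\succeq(1-\gamma)Q .$$
With $p=\operatorname{tr}(\Gamma Q'^{-1})^2$, we have
$$\Phi(Q')-\Phi(Q)=(1-\gamma)s\operatorname{tr}\Gamma Q'^{-1}\Gamma Q^{-1}\le(1-\gamma)sp .$$
By the Sherman–Morrison formula, adding $sv_zv_z^*$ to $Q'$ lowers $\Phi$ by
$$\frac{s\,v_z^*Q'^{-1}\Gamma Q'^{-1}v_z}{1+s\,v_z^*Q'^{-1}v_z}.$$
Under $\mu'$, the numerator has mean $sp$ and the denominator has mean $1+s\Phi(Q')\le1/(1-\gamma)$. So the ratio is at least $(1-\gamma)sp$ for some $z$. For this $z$, the operator $Q'+sv_zv_z^*$ is again positive and boundedly invertible, with $\Phi\le d$.

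Start from $Q=\Gamma+\epsilon I$ and perform $N=d/\gamma^2$ such steps, obtaining $z_1,\dots,z_N$. Positivity of the final operator, multiplied by $\gamma$, reads
$$(1-2\gamma)\,\Gamma\preceq\frac1N\sum_{j=1}^Nv_{z_j}v_{z_j}^*+\gamma\epsilon I .$$
Combine this with (8) and take entrywise real parts. Since $(1+10\gamma)^2/(1-2\gamma)<1.01$, the bank with poles $z_1,\dots,z_N$ proves (i).

### C.2 Lower bound

Let $3\le\ell\le n$. Take white input of unit variance, target $u_{t-\ell+1}$, and input weights $\pm n^{-1/2}$ with random signs. Let $W$ consist of $\lfloor n/\ell\rfloor$ delay lines of length $\ell$ and gain $\alpha$, padded with zeros.

Divide the last node of each line by $\alpha^{\ell-1}$ times the input weight of its first node, and average over the lines. As $\alpha\to\infty$, the error of this readout tends to $n\eta^2/\lfloor n/\ell\rfloor\le2\ell\eta^2$. Fix $\alpha$ so that $E_\eta(W,m)\le3\ell\eta^2$ for all signs.

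Now let $(W',m')$ be as in the statement, with eigenvalues $z_1,\dots,z_N$. Assume that $\delta^2:=3\kappa\ell\eta^2\le1$. In a unitary eigenbasis, the filter of the optimal readout $\omega$ is
$$g(\zeta)=\sum_j\frac{c_j}{1-z_j\zeta},\qquad c_j=\bar\omega_jm_j',$$
and the noise term in (1) is $(\eta^2/\kappa)\sum_j|\omega_j|^2h(z_j)^2$. With $P(\zeta)=g(\zeta)-\zeta^{\ell-1}$, Cauchy–Schwarz therefore gives
$$\|P\|_{H^2}\le\delta,\qquad\sum_j|c_j|h(z_j)\le2\kappa\sqrt\ell. \tag{9}$$
We show that $P$ is large just outside the unit circle, which forces it to have many poles.

Let $M(f,\varrho)$ be the mean of $|f|$ on the circle of radius $\varrho$. For $|w|\ne1$, the mean of $|1-w\zeta|^{-2}$ on the unit circle is $|1-|w|^2|^{-1}$. Apply Cauchy–Schwarz to each term of $g(\varrho\zeta)-g(\zeta)$. For $\varrho>1$, this gives
$$M(g,\varrho)\le2+(\varrho-1)\sum_{z_j\ne0}|c_j|h(z_j)\,\big||z_j|^{-2}-\varrho^2\big|^{-1/2}.$$
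Write $\varrho^2=1+t/\ell$ and average over $t\in[T,2T]$. On this interval $\varrho-1\le T/\ell$, and $|t-t'|^{-1/2}$ has mean less than $3/\sqrt T$ for every $t'$. By (9), some such circle carries no pole and satisfies
$$M(g,\varrho)\le2+6\kappa\sqrt T. \tag{10}$$

Fix $T=T(\kappa)$ with $T/3\ge4(2+6\kappa\sqrt T)$. Let $\varrho_1$ and $\varrho_2$ be the radii given by (10) for $T$ and for $3T$. Bernoulli's inequality gives $\varrho_1^{\ell-1}\ge T/3$. By Markov's inequality, $|P|\ge1$ on at least half of the circle of radius $\varrho_1$. Also, $M(P,\varrho_2)\le K_1$ for some $K_1=K_1(\kappa)\ge1$, and
$$\log\varrho_2\le\frac{3T}\ell,\qquad\frac{\log(\varrho_2/\varrho_1)}{\log\varrho_2}\ge a_0:=\frac1{6(1+6T)}.$$

Let $B$ be the Blaschke product of the disc $|\zeta|<\varrho_2$ that vanishes at the poles of $P$ in that disc. It has at most $N$ factors, and $PB$ is analytic. Hardy's convexity theorem says that $\log M(PB,\varrho)$ is convex in $\log\varrho$. Hence
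$$M(PB,\varrho_1)\le K_1\delta^{a_0}.$$
By Jensen's formula, the mean of $\log(1/|B|)$ on the circle of radius $\varrho_1$ is at most $N\log(\varrho_2/\varrho_1)\le3TN/\ell$. Jensen's inequality on the set where $|P|\ge1$ then gives
$$M(PB,\varrho_1)\ge\tfrac12e^{-6TN/\ell}.$$

Comparing these two bounds, we find $c_1=c_1(\kappa)\in(0,\frac12]$ such that
$$N\ge c_1\ell\log\frac1{\ell\eta^2}\qquad\text{whenever }\ell\eta^2\le c_1 .$$
For $\eta^2\le c_1/3$, choose $\ell=\min(n,\lfloor c_1/\eta^2\rfloor)$. If $\ell=n$, use $\log y\ge\frac12\log(1+y)$ for $y\ge2$. Otherwise use $\ell\ge c_1/(2\eta^2)$ and $1/\eta^2\ge n\log(1+1/(n\eta^2))$. Both cases give (ii). $\square$

## Appendix D. Proof of Theorem 4

We use the following theorem of Ji et al. (2020), in the tracial form recorded by Goldbring and Hart (2020, Theorems 3.4 and 3.7). From a Turing machine one can compute finite sets of questions $x$ and answers $a$, and nonnegative rationals $c_{xa,yb}$, with the following property. Let
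$$\mathrm{val}=\sup\ \sum_{x,a,y,b}c_{xa,yb}\,\tfrac1d\operatorname{tr}(P_{xa}P_{yb}),$$
where the supremum runs over all $d$ and all orthogonal projections $P_{xa}\in\mathbb C^{d\times d}$ with $\sum_aP_{xa}=I_d$ for each $x$. Then $\mathrm{val}=1$ if the machine halts, and $\mathrm{val}\le\frac12$ otherwise.

We encode these projections in a memory matrix. The device of recovering projections from linear relations between unitaries appears in Musat and Rørdam (2020).

### D.1 Memory matrices and lossless filters

Let $\begin{pmatrix}A&B\\A'&B'\end{pmatrix}$ be a real orthogonal matrix with $n\times n$ blocks and $\rho(A)<1$. Its transfer function is
$$\Theta(z)=B'+zA'(I-zA)^{-1}B=\sum_k\Theta_kz^k .$$
It is unitary for $|z|=1$, because the orthogonal matrix maps $(y,v)$ to $(y/z,\Theta(z)v)$ when $y=z(I-zA)^{-1}Bv$.

Put $\langle X,Y\rangle=\frac1n\operatorname{tr}X^*Y$, with norm $\|\cdot\|_2$. Let $\Delta_{ik}=\langle A^iB,A^kB\rangle$, with value zero at negative indices. Orthonormality of the columns gives
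$$\langle\Theta_i,\Theta_k\rangle=\delta_{i0}\delta_{k0}+\Delta_{i-1,k-1}-\Delta_{ik}. \tag{11}$$

Every $\bar D(W)$ is such a $\Delta$. Indeed, $A=S^{-1/2}WS^{1/2}$ and $B=S^{-1/2}$ satisfy $AA^{\mathsf T}+BB^{\mathsf T}=I$, so they can be completed to an orthogonal matrix.

Conversely, every such $\Delta$ is an entrywise limit of matrices $\bar D(W)$. For $0<t<1$, take $B_t=(I-t^2AA^{\mathsf T})^{1/2}$ and $W=tB_t^{-1}AB_t$. Then $S=B_t^{-2}$ and $S^{-1/2}W^k=t^kA^kB_t$, and $B_t^2\to BB^{\mathsf T}$ as $t\uparrow1$.

### D.2 Encoding a machine

Attach distinct odd primes $p_j$ to the pairs $j=(x,a)$. Put
$$d_j=\prod_{i\ne j}p_i,\qquad L=\sum_jd_j,\qquad\zeta_j=e^{2\pi\mathrm i/p_j},\qquad\xi_j=\zeta_j^{d_j}\notin\mathbb R .$$
For a polynomial $\Theta$ of degree at most $L$, define
$$X_j^\pm=\frac{\Theta(\zeta_j^{\pm1})-\Theta(1)}{\xi_j^{\pm1}-1},\qquad Y_x=\sum_aX_{xa}^+ .$$
Consider the following conditions, imposed for all indices with $a\ne a'$:
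$$\begin{gathered}\|X_j^+-X_j^-\|_2^2=0,\qquad\langle X_{xa}^+,X_{xa'}^+\rangle=0,\qquad\|Y_x-Y_1\|_2^2=0,\\ \|Y_1\|_2^2\ge\frac1L,\qquad\operatorname{Re}\sum c_{xa,yb}\langle X_{xa}^+,X_{yb}^+\rangle\ge\frac34\|Y_1\|_2^2 .\end{gathered} \tag{12}$$
Through (11), they become affine conditions, with algebraic coefficients, on a real symmetric $L\times L$ matrix $\Delta$ extended by zeros.

Let $\mathcal Y$ be the compact set of $\Delta\succeq0$ of trace one that satisfy these conditions. Let $\mathcal D$ be the closure of the set of upper left $L\times L$ corners $[\bar D(W)]_L$. Since $\bar D(W)\succeq0$ has trace one, convergence of the corners to some $\Delta\in\mathcal Y$ implies norm convergence of the whole matrices to $\Delta$.

**Lemma 4.** *The machine halts if and only if $\mathcal Y\cap\mathcal D\ne\emptyset$.*

*Proof.* Suppose the machine halts. Choose projections $P_j$ of some size $d$ with value at least $\frac34$. They may be taken real, by viewing complex space as a real space of twice the dimension. Put $n=\sum_jd_j\operatorname{rank}P_j$, so that $d\le n\le Ld$, and pad the $P_j$ with zeros to size $n$. Let
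$$\Theta(z)=\prod_j(I-P_j+zP_j)^{d_j}=\prod_j(I-P_j+z^{d_j}P_j).$$
If $P=VV^{\mathsf T}$ with $V^{\mathsf T}V=I$, then $I-P+zP$ is the transfer function of the orthogonal matrix $\begin{pmatrix}0&V^{\mathsf T}\\V&I-P\end{pmatrix}$. Connecting these $L$ stages in series realizes $\Theta$ by an orthogonal matrix with state dimension $n$ and $A^L=0$.

The associated $\Delta$ is supported in the $L\times L$ corner and has trace one, by telescoping. It lies in $\mathcal D$ by Section D.1. By the choice of the $d_j$, we have $X_j^\pm=P_j$ and $\|Y_1\|_2^2=d/n$. So (12) holds, and $\Delta\in\mathcal Y$.

Conversely, suppose $\bar D(W_l)\to\Delta\in\mathcal Y$, and consider the associated transfer functions. Their coefficients have operator norm at most one. By (11),
$$\sum_{k>L}\|\Theta_k\|_2^2=\bar D(W_l)_{LL}\to0 .$$
So their truncations to degree $L$ satisfy $\|\Theta^*\Theta-I\|_2\to0$ in mean square on the circle. Since the degree is bounded, this also holds at every point of the circle.

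Pass to the tracial ultraproduct of the matrix algebras. There we obtain a polynomial $\Theta$ that is unitary on the circle and satisfies (12). Multiplying it by $\Theta(1)^*$ preserves inner products, so we may assume $\Theta(1)=1$.

For $X_j=X_j^+=X_j^-$, both elements $1+(\xi_j^{\pm1}-1)X_j$ are unitary. Hence $X_j$ is normal, and its spectrum lies on two distinct circles through $0$ and $1$. So $X_j$ is a projection. By (12), for each $x$ the projections $X_{xa}$ are mutually orthogonal, and they sum to the same nonzero projection $Y_1$.

Lift $Y_1$ to a sequence of matrix projections. Label the answers by positive integers, and lift each $\sum_aaX_{xa}$ to bounded Hermitian matrices on the ranges of these projections. Round their eigenvalues to the nearest label, which does not change the limit. The spectral projections of the rounded matrices are admissible in the definition of $\mathrm{val}$, and their value tends to at least $\frac34$. Thus $\mathrm{val}>\frac12$, and the machine halts. $\square$

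### D.3 From memory matrices to errors

Write $\Sigma(D)=(I+D/\eta^2)^{-1}$. We have
$$E^\star_\eta(\Psi)=\inf_W\operatorname{tr}\Psi\,\Sigma(\bar D(W)). \tag{13}$$
Lemma 1 gives one inequality. For the other, take many copies of $W$ with random sign input weights. By the law of large numbers, the memory matrix tends to $\bar D(W)$ in norm.

Call a *certificate* a finite list of true inequalities $E_\eta^\star(\Psi_i)>t_i$, with rational $t_i$ and rational filters of length $L$, such that every $\Delta\in\mathcal Y$ satisfies $\operatorname{tr}\Psi_i\Sigma(\Delta)<t_i$ for some $i$. We show that a certificate exists exactly when the machine does not halt.

If the machine halts, some $\Delta\in\mathcal Y$ is a norm limit of matrices $\bar D(W)$. By (13), no certificate exists.

Suppose the machine does not halt. Let $\mathcal K$ be the closure of the set of symmetric $L\times L$ matrices that dominate some $[\Sigma(\bar D(W))]_L$. Direct sums of reservoirs realize all rational convex combinations of the matrices $\bar D(W)$, and $\Sigma$ is operator convex. So $\mathcal K$ is convex.

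Let $\Delta\in\mathcal Y$, and suppose that $\Sigma(\Delta)\in\mathcal K$. The Schur complement formula gives $[\Sigma(D)]_L\succeq\Sigma([D]_L)$. By compactness, $\Sigma(\Delta)\succeq\Sigma(\Delta')$ for some $\Delta'\in\mathcal D$, that is, $\Delta\preceq\Delta'$. As $\operatorname{tr}\Delta'\le1=\operatorname{tr}\Delta$, this forces $\Delta=\Delta'$, which contradicts Lemma 4.

Hence $\Sigma(\Delta)$ is strictly separated from $\mathcal K$. Since $\mathcal K$ is closed upwards, the separating matrix $\Psi$ is positive semidefinite, and (13) gives
$$\operatorname{tr}\Psi\Sigma(\Delta)<E_\eta^\star(\Psi).$$
Both sides are continuous in $\Psi$, so $\Psi$ may be built from rational filters. Choose a rational $t$ between the two sides. Compactness of $\mathcal Y$ now produces a certificate.

The covering condition in the definition of a certificate is decidable, by Tarski's decision procedure for the real field. If the true inequalities $E_\eta^\star(\Psi)>t$ were recursively enumerable, the non-halting machines would therefore be recursively enumerable too, which is false. Finally, an algorithm approximating $E_\eta^\star(\Psi)$ to any accuracy would enumerate these inequalities. $\square$
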